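# Stochastic Stability and Noise Thresholds of the Explicit Complementary Attitude Filter with Bias Estimation on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the explicit complementary filter on $\mathbb{SO}(3)$, with its usual integral bias estimator, under white sensor noise. Angular velocity and gyro covariance are deterministic, bounded and uniformly continuous. If the weight matrix has distinct eigenvalues and the noise is weak, with a nondegenerate gyro component, the asymptotic mean square error is at most proportional to the noise variance from every initial condition. However, noise of any positive level on the vector measurements makes high moments of the bias error unbounded, and a large integral gain then causes almost sure divergence. For isotropic sensors and constant angular velocity, the exact tail index and the thresholds for mean square boundedness, boundedness in probability and divergence are found in closed form. Finally, for every tuning there is a periodic motion and a strong periodic diagonal gyro covariance under which the filter diverges with positive probability, even with exact vector measurements.

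## I. Introduction

Attitude is commonly estimated by combining a rate gyro with body-frame measurements of known directions. In low-cost inertial units, all of these signals are noisy and the gyro is biased.

Gaussian filters treat the noise through local approximations [2]. Nonlinear deterministic filters give global guarantees instead. The standard example is the explicit complementary filter of Mahony, Hamel and Pflimlin [1]. Without noise, and under conditions on the weights and the motion, its attitude and bias errors converge from almost every initial condition for all positive gains.

For filters without bias estimation, robustness to bounded disturbances is studied in [5] and convergence in law in [6]. Other designs constrain the bias estimate by projection [7] or leave the group [8]. Recent work extends the deterministic theory to scalar measurements [9].

Hashim, Brown and McIsaac [3], [4] consider gyro noise with unknown time-varying diagonal covariance. They observe that the traditional potential function acquires an Itô term which does not vanish at zero error [3, Remark 1], and they design a different filter, with leakage in the bias law. Their observation shows that the deterministic *proof* fails under noise. It leaves open whether the *filter* fails.

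The main difficulty is that the bias error $\tilde b$ is not confined to a compact set. When it is large, the estimated attitude spins rapidly and the mean restoring force is only of order $1/\|\tilde b\|$. Noise competes with this force at the same order. This work proves the following for the unmodified filter.

1. With distinct weight eigenvalues and weak noise, nondegenerate in the gyro, the filter is globally stable and its error is of the order of the noise (Theorem 1).
2. With noisy vectors, the bias error has heavy tails, and a large integral gain makes it diverge (Theorem 2).
3. With isotropic sensors and constant angular velocity, one explicit number gives the tail index and the stability thresholds. Explicit bounds replace it for general motions (Theorem 3).
4. In the noise model of [3], gyro noise alone can destabilize every tuning, given a suitable motion and a strong enough covariance (Theorem 4).

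The weak restoring force is familiar from pull-in of phase-locked loops [10]. The closest mathematical precedent appears to be Hairer's oscillator model [11], whose stationary law has power tails and disappears above a critical noise level. The proofs below adapt stochastic averaging [12], Lamperti's drift criteria [13], a last-exit argument [14], and the use of cross terms in strict Lyapunov functions [15].

Section II fixes notation. Section III formulates the problem and states four lemmas, which are proved in the appendices. Section IV contains the theorems, Section V an example, and Section VI the conclusion.

## II. Math Notation

For $x,y\in\mathbb R^3$, let $[x]_\times y=x\times y$. For $R\in\mathbb{SO}(3)$, let $\|R\|_I=\frac14\mathrm{Tr}(\mathbf I-R)$. For a symmetric matrix $A$, let $\bar A=\mathrm{Tr}(A)\mathbf I-A$. The drift of an Itô process $F$ is denoted by $\mathcal LF$, and $\circ$ denotes Stratonovich integration. The positive constants $c,C$ may change between lines.

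The gradient on $\mathbb{SO}(3)$ is defined by
$$\xi\cdot\nabla F(\hat R)=\tfrac{d}{ds}F(\hat Re^{s[\xi]_\times})\big|_{s=0}.$$
On the unit sphere $\mathbb S^2$, $\nabla$ and $\Delta_{\mathbb S}$ are the usual gradient and Laplacian. For $n\in\mathbb S^2$, the *spin average*
$$\langle F\rangle_n=\frac1{2\pi}\int_0^{2\pi}F(\hat Re^{\phi[n]_\times})\,d\phi$$
depends on $\hat R$ only through $m=\hat Rn$.

## III. Problem Formulation

The attitude satisfies $\dot R=R[\Omega]_\times$. The integrated gyro output $G$, the integrated vector measurements $y_i$ and the gyro bias $b$ obey
$$dG=(\Omega+b)dt+\mathcal Q(t)d\beta,\qquad dy_i=R^\top v_i\,dt+r_i\,d\beta_i,\qquad db=p\,d\beta_b. \tag{1}$$
The processes $\beta,\beta_i,\beta_b$ are independent standard Brownian motions in $\mathbb R^3$, and $r_i,p\ge0$. The analysis in [3] assumes $r_i=p=0$ and diagonal $\mathcal Q$.

**Standing assumption.** The $v_i$ are finitely many fixed unit vectors, at least two of them non-collinear. The functions $\Omega$ and $\mathcal Q$ are deterministic, bounded and uniformly continuous.

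For weights $s_i>0$ and gains $k,\gamma>0$, the filter of [1] is
$$dZ=\sum_i s_i\,dy_i\times\hat R^\top v_i,\qquad d\hat R=\hat R\circ[dG-\hat b\,dt+k\,dZ]_\times,\qquad d\hat b=-\gamma\,dZ. \tag{2}$$
The Itô and Stratonovich readings of $Z$ agree. Indeed, each correction term has the form $\sum_je_j\times Ae_j$ with $A$ symmetric, and this vanishes.

Let $\tilde R=R\hat R^\top$ and $\tilde b=b-\hat b$. Then
$$d\hat R=\hat R\circ[(\Omega+\tilde b)dt+\mathcal Q\,d\beta+k\,dZ]_\times,\qquad d\tilde b=\gamma\,dZ+p\,d\beta_b. \tag{3}$$
The second equation has bounded coefficients, so solutions exist for all time. Define
$$M=\sum_i s_iv_iv_i^\top,\qquad N=\sum_i s_i^2r_i^2v_iv_i^\top,\qquad U=\mathrm{Tr}\{M(\mathbf I-\tilde R)\}.$$
The drift of $Z$ is
$$\Phi=\sum_i s_i\,R^\top v_i\times\hat R^\top v_i=-\nabla U.$$
The noises in the two equations of (3) have covariances
$$\Sigma=\mathcal Q\mathcal Q^\top+k^2\hat R^\top\bar N\hat R,\qquad \Sigma_b=\hat R^\top(\gamma^2\bar N+p^2\mathbf I)\hat R.$$
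The eigenvalues of $\Sigma_b$ are constant. Denote the smallest and largest by $\sigma_-^2$ and $\sigma_+^2$.

Up to scaling, the traditional potential function is $V=U+\|\tilde b\|^2/(2\gamma)$. A common rotation of $R$ and $\hat R$ by $\Omega$ leaves $U$ unchanged, and the terms $\tilde b\cdot\Phi$ cancel. Itô's formula therefore gives
$$\mathcal LV=\frac{\mathrm{Tr}\,\Sigma_b}{2\gamma}-h,\qquad h=k\|\Phi\|^2-\tfrac12\mathrm{Tr}\{R^\top M\hat R\bar\Sigma\}. \tag{4}$$

Let $0<\lambda_1\le\lambda_2\le\lambda_3$ be the eigenvalues of $\bar M$. Put $\lambda_0=0$ and $g=\min_i(\lambda_{i+1}-\lambda_i)$. Thus $g>0$ exactly when $M$ has distinct eigenvalues, as assumed in [1].

**Definition 1.** Each property below is required to hold from every initial state. Write $P_t(x)=t^{-1}\int_0^t\mathbb P\{\|\tilde b_u\|>x\}\,du$. The bias error

- has *tail index at least* $\alpha$ if, for each $\alpha'<\alpha$, one has $\sup_t\mathbb P\{\|\tilde b_t\|>x\}\le Cx^{-\alpha'}$ for $x\ge1$;
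- has *tail index at most* $\alpha$ if, for each $\alpha'>\alpha$, one has $\liminf_{t\to\infty}P_t(x)\ge cx^{-\alpha'}$ for $x\ge1$;
- is *recurrent* if $\liminf_{t\to\infty}\|\tilde b_t\|<\infty$ almost surely;
- *escapes on average* if $P_t(x)\to1$ for every $x$;
- *diverges* if $\|\tilde b_t\|\to\infty$ almost surely.

In the first case, moments of positive order below $\alpha$ are bounded in time. In the second, moments of order above $\alpha$ are unbounded.

**Lemma 1.** One has $2\lambda_1\|\tilde R\|_I\le U\le2\lambda_3\|\tilde R\|_I$, $\|\Phi\|^2\le2\lambda_3U$ and $\|\Phi\|\le\lambda_3$. Moreover,
$$\langle\hat R\rangle_n=mn^\top,\qquad\langle\Phi\rangle_n=(R^\top Mm)\times n,\qquad\langle\|\Phi\|^2\rangle_n\ge g^2/2. \tag{5}$$
If $M=\mathbf I/2$, then $\langle\|\Phi\|^2\rangle_n=(5+2x-3x^2)/8$, where $x=m\cdot Rn$.

The Hessian of $U$ at $\tilde R=\mathbf I$ is positive definite. If $g>0$, there are exactly three other critical points. Each is nondegenerate and has a negative Hessian eigenvalue.

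In Lemmas 2 and 4, the filter starts at time $t$ from $(\hat R_t,\tilde b_t)$, and $n=\tilde b_t/\|\tilde b_t\|$. Limits as $\|\tilde b_t\|\to\infty$ are uniform in $t$, $\hat R_t$ and $n$.

**Lemma 2.** Fix $T$, and let $F$ be $h$, $\Phi$ or $\|\Phi\|^2$. As $\|\tilde b_t\|\to\infty$,
$$\mathbb E\int_t^{t+T}F\,du=\mathbb E\int_t^{t+T}\langle F\rangle_n(u,m_u)\,du+o(1),\qquad m_u=\hat R_un. \tag{6}$$
If $\Sigma$ does not depend on $\hat R$, then (6) also holds when $m_u$ is the diffusion on $\mathbb S^2$ started at $\hat R_tn$ with generator
$$k\nabla(m\cdot MR_un)\cdot\nabla+\tfrac14(n^\top\bar\Sigma_un)\Delta_{\mathbb S}. \tag{7}$$

**Lemma 3.** Let $Y_j\ge0$ be adapted to $(\mathcal F_j)$, and let $s>1$ and $c>0$. Suppose that

- on $\{Y_j>y_0\}$, $\mathbb E[(Y_{j+1}+K+c)^s\mid\mathcal F_j]\le(Y_j+K)^s$ for every $K\ge0$;
- on $\{Y_j\le y_0\}$, $\mathbb E[Y_{j+1}^s\mid\mathcal F_j]\le C_0$.

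Then, for $y>y_0$,
$$\mathbb P\{Y_j>y\}\le\frac{\mathbb EY_0^s}{(y+cj)^s}+C_0\sum_{i\ge0}(y+ci)^{-s}.$$

**Definition 2.** For $\alpha\in\mathbb R$, $T>0$ and a fixed vector $a\in\mathbb R^3$, let
$$J_\alpha=\frac1T\,\mathbb E\int_t^{t+T}\big(\mathrm{Tr}\,\Sigma_b+\alpha\,n^\top\Sigma_bn-2\gamma(h+a\cdot\Phi)\big)du. \tag{8}$$
Call $J_\alpha$ *negative at infinity* if, for some $T$ and $a$, one has $J_\alpha\le-c$ whenever $\|\tilde b_t\|$ is large enough. Define *positive at infinity* in the same way.

**Lemma 4.** Suppose $J_\alpha$ is negative at infinity.

(i) If $\alpha>0$, the tail index is at least $\alpha$.

(ii) If $\alpha>-2$, the bias error is recurrent.

Suppose instead that $\sigma_->0$ and $J_\alpha$ is positive at infinity.

(iii) If $\alpha>0$, the tail index is at most $\alpha$.

(iv) If $-2<\alpha<0$, the bias error escapes on average.

(v) If $\alpha<-2$, it diverges.

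## IV. Stochastic Stability of the Filter on SO(3)

**Theorem 1 (weak noise).** Fix weights with $g>0$, gains $k,\gamma>0$, a bound on $\|\Omega\|$, and numbers $q_0\in(0,1]$ and $j\ge1$. There exist $\varepsilon_0,C>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and
$$q_0^2\varepsilon^2\mathbf I\preceq\mathcal Q\mathcal Q^\top\preceq\varepsilon^2\mathbf I,\qquad r_i\le\varepsilon,\qquad p\le\varepsilon,$$
then, from every initial state,
$$\limsup_{t\to\infty}\mathbb E\big(\|\tilde R_t\|_I+\|\tilde b_t\|^2\big)^j\le C\varepsilon^{2j}.$$

**Proof.** *Step 1: a strict potential function.* Let $-H\xi$ be the derivative of $\Phi$ along $\hat R[\xi]_\times$. At a critical point of $U$, $H$ is the Hessian. By Lemma 1 and compactness,
$$\|H\xi\|^2+\|\Phi\|^2\ge c\qquad\text{for }\|\xi\|=1. \tag{9}$$
Define
$$w=\|\Phi\|^2+\frac{\|\tilde b\|^2}{1+\|\tilde b\|^2},\qquad\Gamma=\frac{\Phi^\top H\tilde b}{1+\|\tilde b\|^2}.$$
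The noise-free error system has four equilibria. Near each of them, $w$ is comparable to the squared distance from it. Away from them, $w$ is bounded below.

Without noise, $\dot\Phi=-H(\tilde b+k\Phi)-\Omega\times\Phi$ and $\|\dot H\|\le C(1+\|\tilde b\|)$. Using (9) and Young's inequality,
$$\dot\Gamma=-\frac{\|H\tilde b\|^2}{1+\|\tilde b\|^2}+O(\|\Phi\|\sqrt w)\le-cw+C\|\Phi\|^2.$$
Also $\dot V=-k\|\Phi\|^2$ and $|\Gamma|\le CV$. For a small fixed $\delta>0$, the function $W=V+\delta\Gamma$ therefore satisfies $V/2\le W\le2V$ and $-Cw\le\dot W\le-2c_1w$.

The second derivatives of $W$ in the state are bounded, and its squared gradient is at most $Cw(1+W)$. With noise, its drift and quadratic variation thus satisfy
$$-C(w+\varepsilon^2)\le\mathcal LW\le-2c_1w+C\varepsilon^2,\qquad d[W]\le C\varepsilon^2w(1+W)\,dt. \tag{10}$$

*Step 2: escape from the unstable equilibria.* There is $c_2>0$ such that, for each $T\ge1$, all large $A$ and all small $\varepsilon$,
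$$\mathbb P\Big\{\int_t^{t+T}w\,du\ge c_2T^2\varepsilon^2\Big\}\ge\frac1{13}\qquad\text{whenever }W_t\ge A\varepsilon^2. \tag{11}$$
It suffices to check this along sequences of initial times, states and admissible data for which $\varepsilon\to0$ and $W_t/\varepsilon^2\to\infty$. After passing to a subsequence, there are two cases.

Suppose first that $w_t/\varepsilon^2\to\infty$. Near an equilibrium, the error drift is $O(\sqrt w+\varepsilon^2)$ and the noise is $O(\varepsilon)$. With probability tending to one, $w$ therefore stays above $cw_t$ for a fixed positive time. The probability in (11) tends to one.

Otherwise, the initial state is within $O(\varepsilon)$ of an equilibrium $(\tilde R_*,0)$ with $\tilde R_*\ne\mathbf I$. Write $\hat R=\tilde R_*^\top Re^{[\xi]_\times}$. Let $\zeta$ be the Gaussian solution of the linearized equations for $(\xi,\tilde b)/\varepsilon$. By Gronwall's inequality, $(\xi,\tilde b)/\varepsilon-\zeta\to0$ in probability, uniformly on $[t,t+T]$.

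Along the noise-free linearized flow, the quadratic part of $V$,
$$\tfrac12\xi^\top H\xi+\|\tilde b\|^2/(2\gamma),$$
is nonincreasing. Start this flow at any time with $\tilde b=0$ and with $\xi$ a unit eigenvector for a negative eigenvalue of $H$. The quadratic form remains below a fixed negative number, so the norm of the solution remains above a fixed positive number.

The gyro noise is independent of the other noises, and it excites every attitude direction with rescaled intensity at least $q_0$. The Itô isometry gives $\mathbb E\|\zeta_u\|^2\ge c(u-t)$, with $c$ independent of $T$.

Hence $S=\int_t^{t+T}\|\zeta\|^2du$ has $\mathbb ES\ge cT^2$. Since $\zeta$ is Gaussian, $\mathbb ES^2\le3(\mathbb ES)^2$. The Paley–Zygmund inequality gives $\mathbb P\{S\ge\mathbb ES/2\}\ge1/12$, which proves (11).

*Step 3: moments.* Put $s=j+2$ and $\Xi_u=K+W_u/\varepsilon^2+u-t$, where $K\ge K_0$. Note that $(1+W)/\Xi\le K_0^{-1}+\varepsilon^2$. For large $K_0$ and small $\varepsilon$, (10) gives
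$$\mathcal L\Xi^s\le s\,\Xi^{s-1}(C_1-c_1w/\varepsilon^2). \tag{12}$$
Choose $T\ge1$ with $c_1c_2T\ge56C_1$. After increasing $K_0$, (12) and the inequalities of Gronwall and Jensen give $\mathbb E\Xi_u^{s-1}\le2\Xi_t^{s-1}$ on $[t,t+T]$.

Stop the process at time $t+T$, or earlier if $\int w\,du$ reaches $c_2T^2\varepsilon^2$ or $\Xi$ reaches $2\Xi_t$. By (10), the stopped $\Xi$ has total absolute drift $O(T^2)$ and quadratic variation $O(T^2(1+\varepsilon^2\Xi_t))$. Its largest relative change thus tends to zero in probability as $K_0\to\infty$.

Suppose $W_t\ge A\varepsilon^2$. By (11), with probability at least $1/14$ the integral $\int w\,du$ reaches $c_2T^2\varepsilon^2$ by time $t+T$ while $\Xi^{s-1}$ stays above $\Xi_t^{s-1}/2$. Therefore
$$\mathbb E\Xi_{t+T}^s-\Xi_t^s\le s\,\Xi_t^{s-1}\big(2C_1T-c_1c_2T^2/28\big)\le0.$$

This is the first hypothesis of Lemma 3 for $K_0+W/\varepsilon^2$, sampled with step $T$ from any time in $[0,T)$. The second follows from (12). For $y\ge1$, it follows that
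$$\mathbb P\{W_t>\varepsilon^2y\}\le Cy^{1-s}+C'(y+t)^{-s},$$
where only $C'$ depends on $\varepsilon$ and the initial state. Integrate against $y^{j-1}dy$ and let $t\to\infty$. By Lemma 1, $W$ is comparable to $\|\tilde R\|_I+\|\tilde b\|^2$. ∎

**Remark 1.** The nonvanishing Itô term noted in [3] is therefore compatible with global stability. Under the hypotheses of Theorem 1, no leakage, projection or covariance estimate is needed. The next theorem shows that $\varepsilon_0$ cannot be chosen independently of $j$.

**Theorem 2 (heavy tails and divergence).** Let $\nu=\mathrm{Tr}M\cdot\sup_t\mathrm{Tr}\,\Sigma$.

(a) If $\gamma(kg^2-\nu)>\mathrm{Tr}\,\Sigma_b$, the tail index is at least
$$\frac{\gamma(kg^2-\nu)-\mathrm{Tr}\,\Sigma_b}{\sigma_+^2},$$
read as $+\infty$ when $\sigma_+=0$.

(b) If $\sigma_->0$, the tail index is at most
$$\frac{\max\{0,\ \gamma(2k\lambda_3^2+\nu)-\mathrm{Tr}\,\Sigma_b\}}{\sigma_-^2}.$$

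(c) Suppose every $r_i>0$, so that $\sigma_->0$. With all other data fixed, the bias error diverges for every sufficiently large $\gamma$.

**Proof.** Take $a=0$ in (8). The trace term in $h$ has absolute value at most $\nu/2$, so $2h\le2k\lambda_3^2+\nu$. By (5) and (6), the expected time average of $2h$ is at least $kg^2-\nu-o(1)$. Parts (a) and (b) follow from Lemma 4(i) and (iii).

For (c), observe that
$$\mathrm{Tr}\,\Sigma_b-2n^\top\Sigma_bn=2\gamma^2m^\top Nm+p^2,\qquad m=\hat Rn. \tag{13}$$
On a fixed interval, replacing $m$ by $m'_u=\hat R_u\tilde b_u/\|\tilde b_u\|$ changes expectations by $o(1)$. The same is true of stopping when $\|\tilde b\|$ halves.

Rotation about $\tilde b$ does not move $m'$. Up to $o(1)$, its drift is therefore bounded independently of $\gamma$. Since $\Sigma\succeq c\mathbf I$, its covariance is at least $c(\mathbf I-m'm'^\top)$, again up to $o(1)$. Because $\bar N\succ0$, the bounded process $\psi=m'^\top Nm'$ satisfies
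$$\mathcal L\psi\ge c-C\sqrt\psi-o(1),$$
with $c,C$ independent of $\gamma$.

Integration and Jensen's inequality show that, for large $T$, the expected time average of $\psi$ is at least $c_3-o(1)$, with $c_3>0$ independent of $\gamma$. By (13),
$$J_{-2}\ge2c_3\gamma^2-\gamma(2k\lambda_3^2+\nu)-o(1).$$
For large $\gamma$ this is positive, and so is $J_\alpha$ for some $\alpha<-2$. Apply Lemma 4(v). ∎

If $g>0$ and all noise amplitudes are fixed positive multiples of $\varepsilon$, both bounds on the tail index are of order $\varepsilon^{-2}$.

The index can be found exactly for *isotropic sensors*, meaning
$$M=\mathbf I/2,\qquad\bar N=r^2\mathbf I,\qquad\mathcal Q=q\mathbf I$$
with constant $q$. An example is three orthogonal directions with $s_i=1/2$ and $r_i^2=2r^2$.

**Theorem 3 (exact thresholds).** Consider isotropic sensors with $\sigma^2=\gamma^2r^2+p^2>0$ and $D=q^2+k^2r^2>0$. Define
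$$\kappa=\frac kD,\qquad L=\coth\kappa-\frac1\kappa,\qquad\boxed{\ \alpha_*=\frac{\gamma k}{2\sigma^2}\Big(1+L+\frac L\kappa\Big)-3.\ } \tag{14}$$
For every constant angular velocity, the following hold.

(a) If $\alpha_*>0$, the tail index is exactly $\alpha_*$. The error is bounded in mean square if $\alpha_*>2$ and unbounded in mean square if $\alpha_*<2$.

(b) If $-2<\alpha_*<0$, the bias error is recurrent but escapes on average.

(c) If $\alpha_*<-2$, it diverges.

For an arbitrary motion satisfying the standing assumption, put
$$\alpha_-=\frac{\gamma k}{2\sigma^2}-3,\qquad\alpha_+=\frac{4\gamma k}{3\sigma^2}-3. \tag{15}$$
The tail index is at most $\max(\alpha_+,0)$, and it is at least $\alpha_-$ if $\alpha_->0$. The bias error is recurrent if $\alpha_->-2$, escapes on average if $\alpha_+<0$, and diverges if $\alpha_+<-2$.

**Proof.** Here $\Sigma=D\mathbf I$ and $\Sigma_b=\sigma^2\mathbf I$. With $x=m\cdot Rn$, the generator (7) is $\frac k2\nabla x\cdot\nabla+\frac D2\Delta_{\mathbb S}$. Lemma 1 gives
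$$\langle h\rangle_n=\ell(x):=\frac k8(5+2x-3x^2)-\frac D2x.$$
Let $\mathrm{Av}$ denote the expected time average for this diffusion over $[t+1,t+T]$. By Lemma 2,
$$J_\alpha=(3+\alpha)\sigma^2-2\gamma\,\mathrm{Av}\big(\ell+a\cdot\langle\Phi\rangle_n\big)+O(1/T)+o(1). \tag{16}$$

*Step 1: arbitrary motion.* The diffusion is uniformly elliptic with bounded drift. After one time unit, its density $\rho$ with respect to the uniform law is positive, smooth in $m$ and uniformly bounded. Hence $\int\rho\log\rho$ is bounded.

Using $\Delta_{\mathbb S}x=-2x$, integration by parts gives
$$\frac d{du}\int\rho\log\rho=-\frac D2\mathbb E\|\nabla\log\rho\|^2+k\,\mathbb Ex,\qquad\mathbb E[\nabla x\cdot\nabla\log\rho]=2\,\mathbb Ex.$$
Since $\|\nabla x\|^2=1-x^2$, it follows that
$$\mathrm{Av}\|\nabla\log\rho\|^2=2\kappa\,\mathrm{Av}\,x+O(1/T), \tag{17}$$
$$\mathrm{Av}\|\nabla(\log\rho-\kappa x)\|^2=\kappa^2\mathrm{Av}(1-x^2)-2\kappa\,\mathrm{Av}\,x+O(1/T). \tag{18}$$
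Both left sides are nonnegative. Up to $O(1/T)$, therefore,
$$0\le\mathrm{Av}\,x\le\frac\kappa2\mathrm{Av}(1-x^2).$$
Substitute these inequalities into $\ell$ and use $5+2x-3x^2\le16/3$. Again up to $O(1/T)$,
$$\frac k4\le\frac k8\mathrm{Av}\big(2+2x+(1-x^2)\big)\le\mathrm{Av}\,\ell\le\frac{2k}3.$$
By (16) with $a=0$, $J_\alpha$ is negative at infinity for $\alpha<\alpha_-$ and positive at infinity for $\alpha>\alpha_+$. Lemma 4 gives the claims for arbitrary motion.

*Step 2: constant angular velocity.* The process $R^\top m$ is now a time-homogeneous elliptic diffusion on $\mathbb S^2$. Its invariant density $\rho_n$ depends continuously on $n$, and expected time averages converge uniformly to the stationary expectation $\mathbb E_n$.

By (5), the motion contributes $-2\,\Omega\cdot\langle\Phi\rangle_n$ to the drift of $x$. Stationarity gives
$$2\,\mathbb E_n[\Omega\cdot\langle\Phi\rangle_n]=\frac k2\mathbb E_n(1-x^2)-D\,\mathbb E_nx.$$
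Comparison with the stationary form of (18) yields
$$E(n):=\mathbb E_n[\Omega\cdot\langle\Phi\rangle_n]=\frac D{4\kappa}\,\mathbb E_n\|\nabla(\log\rho_n-\kappa x)\|^2\ge0.$$

Wherever $E(n)=0$, the density is proportional to $e^{\kappa x}$. For this density, $\mathbb E_nx=L$ and $\mathbb E_nx^2=1-2L/\kappa$, so
$$\mathbb E_n\ell=\ell_*:=\frac k4\Big(1+L+\frac L\kappa\Big).$$
By continuity and compactness, for each $\eta>0$ there is a $K$ such that
$$|\mathbb E_n\ell-\ell_*|\le\eta+KE(n)\qquad\text{for all }n.$$

With $a=K\Omega$, the limiting average in (16) is at least $\ell_*-\eta$. With $a=-K\Omega$, it is at most $\ell_*+\eta$. Since $\alpha_*=2\gamma\ell_*/\sigma^2-3$, the quantity $J_\alpha$ is negative at infinity for every $\alpha<\alpha_*$ and positive at infinity for every $\alpha>\alpha_*$. Lemma 4 gives (a)–(c). ∎

**Remark 2.** Step 1 also applies when $r=p=0$ and $q>0$, and then shows that all moments are bounded. For isotropic weights and exact vectors, constant isotropic gyro noise cannot destabilize the filter, whatever its intensity. The covariance class of [3] is larger, and there the conclusion is different.

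**Theorem 4 (gyro noise alone).** Let $r_i=p=0$. For all weights and all $k,\gamma>0$, there exist a smooth periodic motion $R(t)$ and a smooth periodic positive diagonal matrix $\mathcal Q(t)$ such that
$$\mathbb P\{\|\tilde b_t\|\to\infty\}>0$$
from every initial state of the filter, including zero initial error.

**Proof.** The motion will keep the direction of $\tilde b$ in a region where the noise supplies more energy than the filter dissipates.

*Step 1: an attracting direction.* Let $v$ be a unit eigenvector for the largest eigenvalue $\mu$ of $M$. Let $\phi:[0,1]\to[0,\pi]$ be a smooth increasing bijection whose derivatives all vanish at the endpoints. Define
$$O_s=e^{\phi(s)[v]_\times},\qquad A=\int_0^1O_s\,ds,\qquad B=\iint_{0<s<s'<1}O_{s'}^\top M^2O_s\,ds\,ds'.$$
Then $Bv=\mu^2v/2$, and $B$ preserves the plane $v^\perp$. The vector field $z\mapsto Bz\times z$ on $\mathbb S^2$ vanishes at $v$. Its linearization there is $[v]_\times(\mu^2\mathbf I/2-B)$, restricted to $v^\perp$.

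One has $B+B^\top=A^\top M^2A$, and $A$ is a strict contraction on $v^\perp$. Thus $\mu^2\mathbf I/2-B$ has positive definite symmetric part on $v^\perp$, and the linearization has positive determinant. Its trace is
$$-\mathrm{Tr}(M^2|_{v^\perp})\iint_{s<s'}\sin(\phi(s')-\phi(s))\,ds\,ds'<0,$$
because $M$ has rank at least two. Hence $v$ is a sink.

Write $n^\perp=n-n_3e_3$, and choose $n_*\in\mathbb S^2$ with $\|n_*^\perp\|=1/24$. Choose rotations with $R_0n_*=v$ and $24R_1n_*^\perp=v$. Define
$$f(n)=R_0^\top(BR_0n\times R_0n),\qquad\mathcal G(n)=\frac23\,\frac{(M^2AR_0n)\cdot R_1n^\perp}{\|n^\perp\|^2}.$$
Then $n_*$ is a sink of $f$, and $\mathcal G(n_*)=16\mu^2\ge4\lambda_3^2$.

Rescaling and extending a local quadratic Lyapunov function gives a smooth $\psi\ge0$ on $\mathbb S^2$, with $\psi(n_*)=0$, such that:

- $\mathcal N=\{\psi\le1\}$ avoids $\pm e_3$, and $\mathcal G\ge3\lambda_3^2$ on $\mathcal N$;
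- $\nabla\psi\cdot f\le-c$ on $\{1/2\le\psi\le1\}$.

*Step 2: the motion and the noise.* Each period has two phases. In the first, of length $\tau$, set $R(t)=O_{t/\tau}R_0$. In the second, of length $\eta$, move smoothly to $R_1$, rest there, and return smoothly to $R_0$. Take
$$\mathcal Q^2=\eta\mathbf I+\chi(t)e_3e_3^\top,$$
where the smooth function $\chi\ge0$ is supported in the rest intervals and has integral $\Theta$ over each.

Consider the diffusion (7) with $n\in\mathcal N$. Let first $\eta\to0$ and then $\Theta\to\infty$. The following limits are uniform in $n$ and in the initial point.

The drift in (7) is bounded independently of $\Omega$. The second phase therefore acts as pure heat flow and leaves $m$ uniformly distributed. In the next first phase,
$$\frac d{dt}\mathbb Em=k\,\mathbb E(\mathbf I-mm^\top)MRn=\frac{2k}3MRn+O(\tau).$$
At its end, $\mathbb Em$ equals $m_\tau=\frac23k\tau MAR_0n+O(\tau^2)$.

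During the following burst, $\bar\Sigma n=\chi n^\perp$, and $\mathbb Em$ decays at rate $\chi\|n^\perp\|^2/2$. The trace term in $-h$ thus contributes
$$\frac12\int(\mathbb Em)^\top MR_1\bar\Sigma n\,dt\ \longrightarrow\ \frac{m_\tau^\top MR_1n^\perp}{\|n^\perp\|^2}.$$
For every period after the first, the limiting mean increments are consequently
$$\gamma\,\mathbb E\!\int\langle\Phi\rangle_n\,dt=\tfrac23\gamma k\tau^2\big(f(n)+O(\tau)\big),\qquad-\mathbb E\!\int\langle h\rangle_n\,dt\ge k\tau\big(\mathcal G(n)-\lambda_3^2-O(\tau)\big).$$

Fix $\tau$ small, then $\Theta$ large, then $\eta$ small. Let $T$ be a large multiple of the period, so that the later periods outweigh the first. Denote increments of the actual filter over $[jT,(j+1)T]$ by $\Delta$.

Put $\varrho=\|\tilde b\|(1-\psi(\tilde b/\|\tilde b\|))$. Its gradient is $(1-\psi)n-\nabla\psi$, and its Hessian is $O(1/\|\tilde b\|)$. Also $\Delta\tilde b$ is bounded, and $\langle\Phi\rangle_n$ is orthogonal to $n$. For large $V$, Lemma 2 and (4) give the conditional bounds
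$$\mathbb E\Delta V\ge1\quad\text{if }\psi(n)\le1,\qquad\mathbb E\Delta\varrho\ge1\quad\text{if }\tfrac12\le\psi(n)\le1. \tag{19}$$

*Step 3: divergence.* The drift and diffusion coefficient of $V$ are bounded, since $\Sigma_b=0$. Hence (19) gives $\mathbb E\Delta(1/V)\le-1/(2V^2)$ for large $V$ and $n\in\mathcal N$.

Since $\Delta\varrho$ is bounded, a small fixed $\theta>0$ gives $\mathbb E\Delta e^{-\theta\varrho}\le0$ when $1/2\le\psi\le1$. When $\psi<1/2$, this increment is $O(e^{-\theta\|\tilde b\|/2})=o(V^{-2})$. For some $V_0\ge1$, the function $\Psi=e^{-\theta\varrho}+1/V$ therefore satisfies
$$\mathbb E\Delta\Psi\le-\frac1{4V^2}\qquad\text{on }\mathcal O=\{\psi(n)<1,\ V>V_0\}.$$

Outside $\mathcal O$, one has $\Psi\ge1/V_0$. Starting with $\Psi<1/(2V_0)$, the sampled process thus stays in $\mathcal O$ forever with probability at least $1/2$. On that event, $\sum_jV_{jT}^{-2}<\infty$ almost surely. Since $\tilde b$ has bounded velocity, $\|\tilde b_t\|\to\infty$.

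It remains to reach the nonempty open set $\{\Psi<1/(2V_0)\}$ at a multiple of $T$. By the support theorem [16], every uniform neighborhood of a finite-time path obtained by replacing $d\beta$ with a smooth control has positive probability. Since $\mathcal Q$ is invertible, $\hat R$ can be steered along any smooth path. Near $\hat R=R$, $\Phi$ takes every sufficiently small value, by Lemma 1. The equation $\dot{\tilde b}=\gamma\Phi$ can therefore steer $\tilde b$ anywhere. ∎

## V. Numerical Example

Consider isotropic sensors with $k=1$, constant bias, and white noise amplitudes $q=r=0.2$. Then $\kappa=12.5$ and $L\approx0.92$. Formula (14) gives $\alpha_*\approx24.92/\gamma-3$. The table follows from Theorem 3 for any constant angular velocity, with rounded endpoints. No simulation is involved.

| Integral gain | Behavior of the bias error |
|---|---|
| $\gamma<4.98$ | Bounded in mean square, with a finite tail index |
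| $4.99<\gamma<8.30$ | Bounded in probability, unbounded in mean square |
| $8.31<\gamma<24.9$ | Recurrent, but escapes on average |
| $\gamma>25$ | Diverges almost surely |

For every admissible motion, (15) gives mean square boundedness when $\gamma<2.5$ and divergence when $\gamma>100/3$.

At rest, the linearized filter has characteristic polynomial $s^2+ks+\gamma$ on each axis. It is stable for every $\gamma>0$, so linear analysis detects none of these transitions. With constant bias the critical gains are of order $k/r^2$, and they are large when the vector sensors are accurate.

## VI. Conclusion

With distinct weight eigenvalues and weak noise that is nondegenerate in the gyro, the explicit complementary filter is globally stable without modification. Its deterministic stability for all positive gains does not survive vector noise. Strong time-varying gyro noise can also destabilize it by itself along suitable motions, which confirms the concern behind [3].

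The tail index and thresholds were determined exactly for isotropic sensors at constant angular velocity. The behavior at the threshold values themselves, and the exact index for general sensors and motions, remain open.

## Appendix A: Proof of Lemma 1

Let $z$ be a unit quaternion of $\tilde R$, with vector part written in an eigenbasis of $M$. Put $\Lambda=\mathrm{diag}(\lambda_0,\dots,\lambda_3)$. Then
$$\|\tilde R\|_I=1-z_0^2,\qquad U=2z^\top\Lambda z,\qquad\|\Phi\|^2=4\big(z^\top\Lambda^2z-(z^\top\Lambda z)^2\big).$$
These formulas give the pointwise bounds, since a random variable in $[0,\lambda_3]$ has variance at most $\lambda_3^2/4$. The critical points are the eigenvectors of $\Lambda$. At the $j$th, the Hessian eigenvalues are $\lambda_i-\lambda_j$ for $i\ne j$.

The average of $e^{\phi[n]_\times}$ is $nn^\top$, which gives the first two identities in (5).

A spin orbit corresponds to a great circle $z=z_1\cos\vartheta+z_2\sin\vartheta$. Choose the orthonormal pair so that $z_1^\top\Lambda z_2=0$. Put $\mu_j=z_j^\top\Lambda z_j$ and $d_j=z_j^\top\Lambda^2z_j-\mu_j^2\ge0$. Averaging gives
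$$\langle\|\Phi\|^2\rangle_n=2(d_1+d_2)+\tfrac12(\mu_1-\mu_2)^2\ge\sum_{j=1}^2z_j^\top\Big(\Lambda-\tfrac{\mu_1+\mu_2}2\mathbf I\Big)^2z_j.$$
The last sum is at least the sum of the two smallest eigenvalues of the squared matrix, and hence at least $g^2/2$.

If $M=\mathbf I/2$, then $\|\Phi\|^2=1-(\mathrm{Tr}\tilde R-1)^2/4$. Along a spin orbit, $\mathrm{Tr}\tilde R=x+(1+x)\cos(\phi-\phi_0)$ for some $\phi_0$. Averaging gives $(5+2x-3x^2)/8$. ∎

## Appendix B: Proof of Lemma 2

Put $S_u=\hat R_ue^{-(u-t)[\tilde b_t]_\times}$ and $\delta_u=\tilde b_u-\tilde b_t$. By (3), their increments between times $u,u'\in[t,t+T]$ have $L^2$ norm at most $C|u-u'|^{1/2}$, with $C$ independent of $\tilde b_t$.

Divide the interval into full turns of length $2\pi/\|\tilde b_t\|$ and one remainder. On each turn, freeze $S_u$, $\delta_u$ and the explicit time argument of $F$. The integral of $F-\langle F\rangle_n$ over that turn is then zero. By uniform continuity, the total expected freezing error is $o(1)$.

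This proves (6). The argument holds uniformly for functions $F_0(u,\hat R)+\delta\cdot F_1(u,\hat R)$, with $F_0,F_1$ in a bounded equicontinuous family.

Now suppose $\Sigma$ is independent of $\hat R$, and denote (7) by $\mathcal A_u$. Let $\varphi$ solve
$$\partial_u\varphi+\mathcal A_u\varphi=-\langle F\rangle_n,\qquad\varphi(t+T,\cdot)=0.$$
The stochastic flow of (7) is smooth in its initial point. All spatial derivatives of $\varphi$ are therefore bounded and Lipschitz in time, uniformly in $t$ and $n$.

For $f(u,\hat R)=\varphi(u,\hat Rn)$, one has $n\cdot\nabla f=0$. Along the actual filter,
$$\mathcal Lf=\partial_uf+(\Omega+\delta)\cdot\nabla f-k\nabla U\cdot\nabla f+\tfrac12\mathrm{Tr}\{\Sigma\nabla^2f\}.$$
Spin averaging acts on these terms as follows.

- The vector $\nabla f$ rotates in the plane orthogonal to $n$, so the second term averages to zero.
- In the third term, $U$ is replaced by $\langle U\rangle_n=\mathrm{Tr}M-m\cdot MRn$.
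- In the last term, the transverse part of $\Sigma$ is replaced by $\frac12n^\top\bar\Sigma n$ times the identity, and the mixed entries vanish.

Hence $\langle\mathcal Lf\rangle_n=-\langle F\rangle_n$. Itô's formula and the first part of the proof give
$$\mathbb E\int_t^{t+T}F\,du=\varphi(t,\hat R_tn)+o(1),$$
which is the second claim. ∎

## Appendix C: Proofs of Lemmas 3 and 4

**Lemma 3.** For each $l$, the sequence $(Y_{l+i}+ci)^s$ is a supermartingale until $Y$ enters $[0,y_0]$.

Decompose $\{Y_j>y\}$ by the last index $l<j$ at which $Y_l\le y_0$. By Markov's inequality, the corresponding event has probability at most $C_0(y+c(j-l-1))^{-s}$. The event with no such index has probability at most $\mathbb EY_0^s\,(y+cj)^{-s}$. Sum these bounds. ∎

**Lemma 4.** Put $X=1+\|\tilde b-a\|^2+2\gamma U$ and $s=1+\alpha/2$. Sample $X$ with step $T$, starting at any time in $[0,T)$, and denote the samples by $X_j$. The estimates below are conditional on the current state and uniform in the starting time.

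By (3) and (4), $X$ has the bounded drift $\mathrm{Tr}\,\Sigma_b-2\gamma(h+a\cdot\Phi)$. Its quadratic variation has rate $4\tilde b^\top\Sigma_b\tilde b+O(1+\|\tilde b\|)$. The oscillation of $X$ over one step thus has $l$th moment $O(X^{l/2})$ for every $l$, and
$$\mathbb E(\Delta X)^2=4X\,\mathbb E\int n^\top\Sigma_bn\,du+O(\sqrt X).$$

Suppose $|\varphi^{(i)}(X)|\le CX^{s-i}$ on $[1,\infty)$ for $0\le i\le3$. Use Taylor's formula on $\{|\Delta X|\le X/2\}$ and the moment bounds on its complement. This gives
$$\mathbb E\Delta\varphi(X)=\varphi'(X)\,\mathbb E\Delta X+\tfrac12\varphi''(X)\,\mathbb E(\Delta X)^2+O(X^{s-3/2}). \tag{20}$$
In particular,
$$\mathbb E\Delta(X^s)=sX^{s-1}\big(TJ_\alpha+O(X^{-1/2})\big). \tag{21}$$

(i) Here $s>1$. Expanding at $X+K$ and using $(X+K)^{-1}\le X^{-1}$ gives, uniformly in $K\ge0$,
$$\mathbb E(X+\Delta X+K+c)^s-(X+K)^s\le s(X+K)^{s-1}\big(TJ_\alpha+c+O(X^{-1/2})\big).$$
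This is negative for small $c$ and large $X$. Lemma 3 gives $\sup_t\mathbb P\{X_t>y\}\le Cy^{-\alpha/2}$.

(ii) Here $s>0$. Above some level $x_0$, $X^s$ is a nonnegative supermartingale with drift at most $-cX^{s-1}$. On the event of never returning below $x_0$, the sequence $X_j$ would have a finite limit while $\sum_jX_j^{s-1}<\infty$. This is impossible.

For the remaining parts, $\sigma_->0$. A coordinate of $\tilde b$ then has bounded drift, and its martingale part is a Brownian motion run for a time in $[\sigma_-^2T,\sigma_+^2T]$. With positive probability, a Brownian motion stays beyond any prescribed level, of either sign, throughout that interval. Thus for every $y$, uniformly in the state,
$$\mathbb P\{X_{j+1}\ge y\mid\mathcal F_j\}\ge p_y>0. \tag{22}$$

(iii), (iv) Here $s>0$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a large fixed $x_0$ and all sufficiently large $y$, put
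$$F_y(X)=\max\{x_0^s,\ X^s\chi(X/y)\}.$$
Its mean increment satisfies the following bounds, with constants independent of $y$.

- For $X\le x_0$, it is at least $c$, by (22) and the moment bounds.
- For $x_0<X\le y$, it is at least $cX^{s-1}$, by (20) and the positivity of $J_\alpha$.
- For $y<X\le2y$, it is at least $-Cy^{s-1}$, by (20).
- For $X>2y$, it is nonnegative.

Since $F_y$ is bounded, summation gives
$$\limsup_{j\to\infty}\frac1j\sum_{i<j}\mathbb E\big[cX_i^{s-1}\mathbf 1_{X_i\le y}-Cy^{s-1}\mathbf 1_{X_i>y}\big]\le0.$$
If $s>1$, the lower limit of the average of $\mathbb P\{X_i>y\}$ is at least $cy^{1-s}$. If $s<1$, then for each $x$ the upper limit of the average of $\mathbb P\{X_i\le x\}$ is at most $C(x/y)^{1-s}$, which tends to zero as $y\to\infty$. Averaging over the starting time in $[0,T)$ proves (iii) and (iv).

(v) Here $s<0$. By (21), $X^s$ has drift at most $-cX^{s-1}$ above some $x_0$. By (22), the chain reaches every level $y$ almost surely. For $x_0\le x<y$, it later returns below $x$ with probability at most $(y/x)^s$. Hence $X_j\to\infty$, and the drift bound gives $\sum_jX_j^{s-1}<\infty$ almost surely.

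The conditional probability that $X$ falls below $X_j/2$ during the $j$th step is at most $CX_j^{s-1}$. The conditional Borel–Cantelli lemma gives $X_t\to\infty$. ∎
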